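# Batched Bandits with Infinitely Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinitely many-armed bandit, arms are drawn from a reservoir in which a fraction of order $x^\beta$ is $x$-optimal. We determine the minimax cumulative and simple regret when rewards arrive in $M$ batches, for heavy-tailed, bounded and Bernoulli rewards. Our bounds match up to constants for every fixed $M$. Apart from one boundary case, the constants do not depend on $M$. The results show a phase transition. For cumulative regret with a finite $(1+\varepsilon)$-th moment, order $\log\log T$ batches recover the sequential rate, except on the curve $\beta\varepsilon=1$, where $(\log T)^{1-o(1)}$ batches are needed. The uniform reservoir with bounded rewards lies on this curve. Its minimax regret is $\Theta(T^{1/2+1/(2M)})$ for fixed $M$, and $\Theta(\sqrt{T\log T\log\log T})$ without a batch constraint.

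## 1 Introduction

Many experiments offer more candidates than could ever be tried. Examples include compound screening, hyperparameter search and the testing of online content. The infinitely many-armed bandit [6, 20] models such tasks: at each step the agent either pulls an arm it has tried before or draws a new one from a reservoir.

These experiments usually run in a few large stages. For finitely many arms, the cost of staging is well understood, and order $\log\log T$ batches give nearly the sequential regret [19, 12, 14]. For a reservoir, to our knowledge, no lower bound captures the effect of the number of batches. Even the sequential rates have logarithmic gaps [20, 9].

We consider the following setting. The reward distributions of arms $1,2,\dots$ are drawn i.i.d. from an unknown reservoir. Arm $i$ has mean $\mu_\star-\Delta_i$, where $\Delta_i\in[0,1]$ and
$$c_1x^\beta\le \mathbb P(\Delta_i\le x)\le c_2x^\beta\qquad(0\le x\le1). \tag{1.1}$$
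Here $\beta>0$ and $0<c_1\le1\le c_2$. We study three reward models. Each has an exponent $q$ such that about $\gamma^{-q}$ pulls detect a gap of size $\gamma$.

1. **Heavy-tailed.** Every arm satisfies $\mathbb E|Y-\mathbb EY|^{1+\varepsilon}\le v$, for fixed $\varepsilon\in(0,1]$ and $v\ge2$. Here $q=1+1/\varepsilon$.
2. **Bounded.** Rewards lie in $[-1,1]$. Here $q=2$.
3. **Bernoulli.** Rewards lie in $\{0,1\}$ and $\mu_\star=1$. Here $q=1$.

In the first two models $\mu_\star$ is unknown. Tables 1 and 2 give our results, with $S_m=1+b+\dots+b^{m-1}$.

**Table 1.** Minimax cumulative regret, where $b=(1+\beta)/q$.

| | $b<1$ | $b=1$ (†) | $b>1$ |
|---|---|---|---|
| $M$ batches | $T^{1-\frac{S_{M-1}}{qS_M}}$ | $M^{\frac1q}\,T^{1-\frac1q+\frac1{qM}}$ | $T^{1-\frac{S_{M-1}}{qS_M}}$ |
| Sequential | $T^{1-\frac1q}$ | $T^{1-\frac1q}(\log T)^{\frac1q}$ | $T^{\frac{\beta}{1+\beta}}$ |
| Min. # batches for the sequential rate | $\frac{\log\log T}{\log(1/b)}\pm O(1)$ | $\Theta(\log T)$ | $\frac{\log\log T}{\log b}\pm O(1)$ |

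**Table 2.** Minimax simple regret, where $b=\beta/q$. The last row of Table 1 applies with this $b$.

| | $b<1$ | $b=1$ (†) | $b>1$ |
|---|---|---|---|
| $M$ batches | $T^{-\frac{S_M}{qS_{M+1}}}$ | $(M/T)^{\frac{M}{q(M+1)}}$ | $T^{-\frac{S_M}{qS_{M+1}}}$ |
| Sequential | $T^{-\frac1q}$ | $(\log T/T)^{\frac1q}$ | $T^{-\frac1\beta}$ |

Regret entries hold up to constants independent of $M$ and $T$.

(†) These columns assume $M\le\log T$ and $q\ne2$. When $b=1$ and $q=2$, the $M$-batch entry is still tight for each fixed $M$, and the sequential entry gains a factor $\sqrt{\log\log T}$. For growing $M$, our bounds then differ by at most a factor $O(\sqrt{\log M})$ under finite variance and $O(\sqrt{M\log M})$ for bounded rewards. The number of batches needed is $(\log T)^{1-o(1)}$.

Our contributions are as follows.

- **The regret–batch trade-off for every $\beta$.** One algorithm with a predetermined grid gives all the upper bounds. The lower bounds allow adaptive grids and new arms in every batch.
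- **A phase transition.** At $b=1$ the number of batches needed is exponentially larger than at any other $b$. Heavier tails lower this number when $b<1$ and raise it when $b>1$.
- **Gaps in earlier work.** We remove the logarithmic gaps in the sequential minimax rates of [20, 9] for bounded rewards. We also close the polynomial gap between the bounds of Jia et al. [15] for short-lived bandits.

**Remark 1.** The transition has a short explanation. Once arms have been screened to precision $\gamma$, a fraction $\gamma^\beta$ survives, and each pull of a survivor costs about $\gamma$. Halving $\gamma$ therefore costs about $\gamma^{1+\beta-q}$ per initial arm. For $b<1$ the finest scale dominates, and for $b>1$ the coarsest does. In both cases the cheap scales can be crossed in a few long jumps. For $b=1$ all scales cost the same, so every long jump is expensive.

### 1.1 Related works

Berry et al. [6] studied Bernoulli arms with a uniform reservoir and obtained regret of order $\sqrt T$. Bonald and Proutière [7] attained the optimal constant. Wang, Audibert and Munos [20] treated bounded rewards under (1.1), with regret $\widetilde O(T^{\max\{1/2,\,\beta/(1+\beta)\}})$; see also Bayati et al. [5]. Carpentier and Valko [9] found the simple regret $T^{-1/\max\{2,\beta\}}$, up to logarithmic factors when $\beta\ge2$. Gong and Sellke [13] studied pure exploration with a quantile objective.

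For finitely many arms, the batched problem was solved up to logarithms by Perchet et al. [19] and Gao et al. [12]. For Lipschitz bandits, see Feng et al. [11] and Lyu and Huang [18]. Guo et al. [14] treated both settings under heavy tails, where heavier tails reduce the number of batches needed for minimax regret. Formally setting $\beta=0$ in Table 1 gives their finite-arm exponent.

The closest work is by Jia et al. [15]. In their model, arms arrive in large numbers and expire after $J$ further rounds. For priors with density bounded above and below, which corresponds to $\beta=1$, their elimination policy attains the exponent $J/(2J+2)$ up to logarithms. Our upper-bound exponent for cumulative regret at $\beta=1$, $q=2$ is therefore due to them. Their lower-bound exponent is $1/2$, whatever the lifetime.

We use several existing techniques. Our grid is a weighted form of the cost-equalizing recursions of [19, 11] and their tail-dependent version in [14]. Keeping a prescribed number of arms per stage follows [2, 16, 17]. The comparison of an adaptive grid with a fixed reference grid comes from [12]. The iterated logarithm at $q=2$ is related to Farrell's bound for sequential tests [10].

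### 1.2 Organization

Section 2 fixes notation and describes the estimators. Section 3 gives the algorithm, Section 4 its guarantees and Section 5 their proofs. Section 6 states the lower bounds, which are proved in Section 7. Proofs of supporting lemmas are in the Appendix.

## 2 Preliminaries

The $t$-th pull of arm $i$ returns $Y_{i,t}$. Given the distributions of the arms, these rewards are independent. In each batch a policy chooses a list of pulls, using only its own randomness and the rewards of earlier batches. The grid is *static* if the batch lengths are fixed in advance, and *adaptive* otherwise.

We treat two objectives together, indexed by $\omega\in\{0,1\}$. In both, $J\ge1$ counts the batches whose rewards can still be used.

- **Cumulative regret ($\omega=1$).** The policy makes $T$ pulls $i_1,\dots,i_T$ in at most $M=J+1$ batches. Its *risk* is $\frac1T\mathbb E\sum_t\Delta_{i_t}$. (With one batch, the regret is trivially of order $T$.)
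- **Simple regret ($\omega=0$).** The policy makes at most $T$ pulls in at most $M=J$ batches, then recommends an arm $\hat\imath$. Its risk is $\mathbb E\Delta_{\hat\imath}$.

Let $\mathcal R(T,J)$ be the infimum, over policies with adaptive grids, of the worst-case risk over reservoirs in the model. We say that a pull of arm $i$ has *cost* $\Delta_i^\omega$. Define
$$b=\frac{\beta+\omega}{q},\qquad S_m=\sum_{j=0}^{m-1}b^j,\qquad \theta_J=\frac{S_J}{qS_{J+1}},\qquad \bar J=\min\{J,\lceil\log T\rceil\}.$$
Since $S_{J+1}=1+bS_J$, we have
$$1/\theta_J=\beta+\omega+q/S_J,\qquad \theta_J\le 1. \tag{2.1}$$

Throughout, $T\ge3$ and logarithms are natural. The policy knows $\beta,c_1,c_2$ and the reward model. Constants $c,C,C_0,\dots$ and asymptotic notation depend only on these and on $\omega$, never on $T$ or $J$.

### 2.1 Robust mean estimators

**Definition 1.** A *schedule* consists of integer powers of two $1=\gamma_0>\gamma_1>\dots>\gamma_L$ and weights $p_1,\dots,p_L>0$ with $\sum_mp_m\le1$. We set $\lambda_m=\log(e/p_m)$ if $q=2$, and $\lambda_m=1$ otherwise.

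**Lemma 1.** For every schedule there are integers $n_m\le C\lambda_m\gamma_m^{-q}$ and estimators $\hat\mu_m$, computed from the first $n_1+\dots+n_m$ rewards of an arm, with the following properties. For any arm in the model with gap $\Delta>0$, the quantity $\hat\Delta_m=\mu_\star-\hat\mu_m$ satisfies
$$\mathbb P(\hat\Delta_m\le x)\le C(x/\Delta)^{\beta+3}\quad\text{for all }x\ge\gamma_m, \tag{2.2}$$
$$\mathbb P\big(\hat\Delta_m\le2\Delta+\gamma_m\text{ for all }1\le m\le L\big)\ge\tfrac12. \tag{2.3}$$

In the heavy-tailed and bounded models, $\hat\mu_m$ is a median of means [1, 8]. Property (2.3) asks only for constant probability. We will not take a union bound over arms, and this is what saves the logarithms.

## 3 The Algorithm

### 3.1 The communication pattern

Fix a target precision $\gamma\le1/2$ that is a power of two. Set
$$w_m=\frac{b^{J-m}}{S_J},\qquad H=\sum_{m=1}^Jw_m\log\frac1{w_m},\qquad \Phi=e^H\gamma^{-q/S_J},$$
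and define
$$z_0=1,\qquad z_m^{-q}=w_m\,\Phi\,z_{m-1}^{-qb}\quad(1\le m\le J). \tag{3.1}$$
This recursion gives batch $m$ the share $w_m$ of the exploration cost.

The sequence need not decrease, so we round and prune it. Let $\bar z_m=\max\{\gamma,2^{\lfloor\log_2z_m\rfloor}\}$. Let $m_1<\dots<m_L$ be the indices $m\ge1$ at which $\bar z_m$ is strictly smaller than all earlier terms. Put $\gamma_k=\bar z_{m_k}$ and $p_k=w_{m_k}$.

**Lemma 2.** This is a schedule with $L\le J$ and $\gamma_L=\gamma$. For all $1\le k\le L$,
$$\gamma_{k-1}^{\beta+\omega}\gamma_k^{-q}\le2^qp_k\Phi .$$
Moreover, $H\le C$ if $b\ne1$, and $H=\log J$ if $b=1$.

### 3.2 Screening the reservoir

Define
$$h_J=\begin{cases}1,&b\ne1,\\ J,&b=1,\ q\ne2,\\ J\log(eJ),&b=1,\ q=2.\end{cases}$$
The constants $C_1,C_2\ge1$ below are fixed in Section 5.

> **Algorithm 1: Batched Reservoir Screening**
>
> 1. Let $\gamma$ be the smallest integer power of two with $\gamma\ge(C_2h_J/T)^{\theta_J}$. If $\gamma\ge1$, play or recommend arm 1 and stop.
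> 2. Build the schedule of Section 3.1, and take $n_m$ from Lemma 1.
> 3. Set $K=\lceil\gamma^{-\beta}\rceil$, $A_0=\{1,\dots,K\}$ and $K_m=\min\{K,\lceil C_1K\gamma_m^\beta\rceil\}$.
> 4. For $m=1,\dots,L$, pull every arm of $A_{m-1}$ exactly $n_m$ times in one batch. Let $A_m$ be the $K_m$ arms of $A_{m-1}$ with the largest $\hat\mu_m$, breaking ties by index.
> 5. Take any arm of $A_L$. Recommend it if $\omega=0$, and play it until time $T$ if $\omega=1$.

When $\omega=1$, the run is cut off if it reaches time $T$ early. All batch lengths are deterministic, and the algorithm never uses $\mu_\star$.

## 4 Performance Guarantees

**Theorem 1.** In each reward model and for both objectives, Algorithm 1 uses a static grid and has risk at most $C(h_J/T)^{\theta_J}$.

A policy may use fewer batches than it is allowed, so $\mathcal R(T,J)$ also satisfies this bound with $\bar J$ in place of $J$. Define
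$$\rho(T)=\begin{cases}T^{-1/(q\max\{1,b\})},&b\ne1,\\ (\log T/T)^{1/q},&b=1,\ q\ne2,\\ \sqrt{\log T\log\log T/T},&b=1,\ q=2.\end{cases}$$
Corollary 2 will show that $\rho(T)$ is the sequential minimax rate.

**Corollary 1.** We have $\mathcal R(T,J)=O(\rho(T))$ if $b\ne1$ and $J\ge\log\log T/|\log b|-O(1)$. The same holds if $b=1$ and $J=\Omega(\log T)$.

### 4.1 Findings and an illustrative example

Consider cumulative regret with $\beta=2$, so that $b=3\varepsilon/(1+\varepsilon)$. Corollaries 1 and 2 give the following values.

| $\varepsilon$ | $b$ | Sequential regret | Batches needed |
|---|---|---|---|
| $1$ | $3/2$ | $T^{2/3}$ | $\approx2.5\log\log T$ |
| $0.6$ | $9/8$ | $T^{2/3}$ | $\approx8.5\log\log T$ |
| $0.5$ | $1$ | $T^{2/3}(\log T)^{1/3}$ | $\Theta(\log T)$ |
| $0.4$ | $6/7$ | $T^{5/7}$ | $\approx6.5\log\log T$ |
| $0.1$ | $3/11$ | $T^{10/11}$ | $\approx0.8\log\log T$ |

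For $\varepsilon>1/2$, heavier tails leave the order of the sequential regret unchanged but require more batches. For $\varepsilon<1/2$, they increase the regret and require fewer batches.

## 5 Upper bound analysis

### 5.1 Preliminary analysis

Using the table $(Y_{i,t})$, define $\hat\Delta_{i,j}$ for all $i\le K$ and $j\le L$, even if arm $i$ has been discarded. The vectors $(\Delta_i,\hat\Delta_{i,1},\dots,\hat\Delta_{i,L})$ are i.i.d. over $i$.

Fix $x\ge\gamma_j$ and $u\in\{0,1,2\}$. Split the range of $\Delta_i$ into $[0,x]$ and the intervals $(2^lx,2^{l+1}x]$ for $l\ge0$. By (1.1) and (2.2),
$$\mathbb E\big[\Delta_i^u\,\mathbf 1\{\hat\Delta_{i,j}\le x\}\big]\le c_2x^{\beta+u}+C\sum_{l\ge0}(2^{l+1}x)^{\beta+u}2^{-l(\beta+3)}\le C_0x^{\beta+u}, \tag{5.1}$$
with $C_0\ge1$. We set $C_1=2\cdot3^\beta C_0$. For all $0\le m\le L$,
$$K\gamma_m^\beta\ge1,\qquad |A_m|=K_m\le(C_1+1)K\gamma_m^\beta. \tag{5.2}$$

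The next lemma says that the survivors of batch $m$ have average gap $O(\gamma_m)$ in expectation.

**Lemma 3.** Let $D_m=\sum_{i\in A_m}\Delta_i$. Then $\mathbb ED_m\le CK\gamma_m^{\beta+1}$ for $0\le m\le L$.

### 5.2 Proof of Theorem 1

Since $\theta_J\le1$, we have $\gamma\le2C_2(h_J/T)^{\theta_J}$. It therefore suffices to bound the risk by $C\gamma$. This is trivial if $\gamma\ge1$, so assume $\gamma\le1/2$.

Batch $m$ costs $n_mD_{m-1}$ if $\omega=1$, and $n_mK_{m-1}$ if $\omega=0$. By Lemmas 1–3 and (5.2), the expected cost of Step 4 is at most
$$CK\sum_{m=1}^L\lambda_m\gamma_m^{-q}\gamma_{m-1}^{\beta+\omega}\le C\gamma^{-\beta}\,\Phi\sum_{m=1}^L\lambda_mp_m .$$
The last sum is at most $1+H$ if $q=2$, and at most $1$ otherwise. By the bounds on $H$ and (2.1), the expected cost is at most
$$C_2h_J\,\gamma^{-\beta-q/S_J}=C_2h_J\,\gamma^{\omega-1/\theta_J},$$
for a constant $C_2$ that does not depend on $\gamma$. This fixes $C_2$. The choice of $\gamma$ makes the right side at most $T\gamma^\omega$.

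If $\omega=0$, the cost is the deterministic number of pulls, so the budget is respected. If $\omega=1$, Step 4 contributes at most $\gamma$ to the risk, and an early cut-off can only lower this. In both cases the arm of Step 5 has expected gap at most $\mathbb ED_L\le CK\gamma^{\beta+1}\le 2C\gamma$. ∎

### 5.3 Proof of Corollary 1

Let $b\ne1$ and $\theta_\infty=1/(q\max\{1,b\})$. The difference $\theta_\infty-\theta_J$ equals $b^J/(qS_{J+1})$ if $b<1$, and $1/(qbS_{J+1})$ if $b>1$. Hence
$$T^{-\theta_J}=\rho(T)\exp\!\big(\Theta(e^{-J|\log b|}\log T)\big). \tag{5.3}$$

Let $b=1$ and $u=\log T/(\bar J+1)\ge1/3$. Since $\theta_{\bar J}=\bar J/(q(\bar J+1))$,
$$(\bar J/T)^{\theta_{\bar J}}=\Theta\big((\log T/T)^{1/q}\,(e^u/u)^{1/q}\big). \tag{5.4}$$
When $q=2$, the extra factor in $h_{\bar J}$ contributes at most $\sqrt{\log(e\bar J)}=O(\sqrt{\log\log T})$. Both claims now follow from Theorem 1. ∎

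## 6 Lower Bounds

**Theorem 2.** The following hold for both objectives and every $J\ge1$, even with adaptive grids and a known reservoir.

(a) In each reward model, $\mathcal R(T,J)\ge cT^{-\theta_J}$.

(b) If $b=1$, then $\mathcal R(T,J)\ge c(\bar J/T)^{\theta_{\bar J}}$ in the heavy-tailed and Bernoulli models.

(c) If $b=1$ and $q=2$, then $\mathcal R(T,J)\ge c\sqrt{\log T\log\log T/T}$.

**Corollary 2.** For every $J$, we have $\mathcal R(T,J)\ge c\rho(T)$. If $J=J(T)$ satisfies $\mathcal R(T,J)=O(\rho(T))$, then:

- $J\ge\log\log T/|\log b|-O(1)$ when $b\ne1$;
- $J=\Omega(\log T)$ when $b=1$ and $q\ne2$;
- $J=\Omega(\log T/\log\log\log T)$ when $b=1$ in the heavy-tailed model with $\varepsilon=1$;
- $J=\Omega(\log T/\log\log T)$ when $b=1$ in the bounded model.

The argument also applies to short-lived bandits [15]. In each round, $a$ new arms arrive and the policy makes $Z$ pulls as one batch. An arm can be played in the round of its arrival and in the next $J$ rounds. The loss is the expected regret per pull against the best available arm. For $a=Z^\alpha$, Jia et al. prove the upper bound $\widetilde O(Z^{-\min\{\alpha,\,J/(2J+2)\}})$ and the lower bound $\Omega(Z^{-\min\{\alpha,\,1/2\}})$.

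**Corollary 3.** Suppose the means are uniform on $[0,1]$ and the noise is standard Gaussian. Over any number of rounds, every policy for short-lived bandits has loss at least
$$c\,\big((J+1)Z\big)^{-\frac{J}{2J+2}}-\frac1{a+1}.$$

For fixed $J$, this matches their upper exponent whenever $\alpha>J/(2J+2)$. That is exactly the range in which their two bounds differ.

## 7 Lower bound analysis

### 7.1 The instances

Let $\mathbb P(\Delta\le x)=x^\beta$ on $[0,1]$. An arm with gap $x$ has reward law $\nu_x$, taken from one of the following families.

- **Crash family.** Here $\nu_x=(1-x^q)\delta_1+x^q\delta_{1-x^{1-q}}$ and $\nu_0=\delta_1$. The mean is $1-x$. For $q=1$ this lies in the Bernoulli model. For $q=1+1/\varepsilon$ it lies in the heavy-tailed model, because the centered $(1+\varepsilon)$-th moment is $(1-x^q)^{1+\varepsilon}+(1-x^q)x^{q\varepsilon}\le2$.
- **Sign family** ($q=2$). Here $\nu_x(y)=(1-xy)/2$ for $y=\pm1$. The mean is $-x$. This lies in the bounded model and in the heavy-tailed model with $\varepsilon=1$.
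- **Gaussian family** ($q=2$). Here $\nu_x=\mathcal N(1-x,1)$. It is used only for Corollary 3.

The divergences $\mathrm{KL}(\nu_0\|\nu_x)$ are $-\log(1-x^q)$, $-\frac12\log(1-x^2)$ and $x^2/2$ respectively. Each is at most $2x^q$ for $x\le1/2$. Write $\mathbb P_x$ and $\mathbb E_x$ for an i.i.d. reward sequence with law $\nu_x$.

**Lemma 4.** Let $\tau$ be a bounded stopping time, and let $f\in[0,1]$ be determined by the first $\tau$ rewards. For $x\le1/2$,
$$\mathbb E_0f\le2\mathbb E_xf+4x^q\,\mathbb E_0\tau,\qquad \mathbb E_xf\le2\mathbb E_0f+4x^q\,\mathbb E_0\tau .$$

### 7.2 Reduction to a single arm

A *plan* samples one arm in $J$ stages. Stage $m$ draws $d_m\ge0$ rewards, where $d_m$ is a function of the rewards from earlier stages. The total $n=\sum_md_m$ is bounded, and it is a stopping time. At the end, the plan outputs a number $O\in[0,1]$ determined by the $n$ rewards.

The expected cost of a plan on a random arm is $W=\sum_mW_m$, where
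$$W_m=\beta\int_0^1\mathbb E_x[d_m]\,x^{qb-1}\,dx .$$
For real $t\ge1$, put
$$s(t)=\frac{\mathbb E_0[n\wedge t]}{t},\qquad \xi(t)=\frac{t^{-1/q}}{16}.$$
The function $s$ is nonincreasing, and $\mathbb P_0(n>t)\le s(t)$. Also $4x^qt\le1/4$ whenever $x\le\xi(t)$.

**Lemma 5.** Let $N\ge1$ and $\Psi>0$. Suppose that every plan satisfies $W\ge\Psi s(N)$, and that $N^b\Psi\ge6T$. Then every policy has risk at least $cN^{-1/q}$.

*Proof.* Fix a plan. Let $\gamma=\xi(N)$, $s=s(N)$ and $\tau=n\wedge\lfloor N\rfloor$. Both $f=O\,\mathbf 1\{n\le N\}$ and $f^+=f+\mathbf 1\{n>N\}$ are determined by the first $\tau$ rewards. For $x,y\le\gamma$, two applications of Lemma 4 give
$$\mathbb E_yO\le\mathbb E_yf^+\le2\mathbb E_0f+2s+s/4\le4\mathbb E_xO+3s .$$
Using the law of $\Delta$, average over $x\in[\gamma/2,\gamma]$ and integrate over $y\in[0,\gamma]$. This yields
$$\mathbb E[O;\Delta\le\gamma]\le\frac{4}{1-2^{-\beta}}\,\mathbb E[O;\gamma/2\le\Delta\le\gamma]+3\gamma^\beta s .$$
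Since $\mathbb E[O;\Delta\ge\gamma/2]\le2\mathbb E[\Delta O]/\gamma$, we obtain
$$\mathbb EO\le\frac{C\,\mathbb E[\Delta O]}{\gamma}+\frac{3\gamma^\beta W}{\Psi}. \tag{7.1}$$

Now take a policy with risk $R$, and fix an arm $i$. Let $d_m$ be the number of pulls of arm $i$ in batch $m\le J$. If $\omega=0$, let $O_i=\mathbf 1\{\hat\imath=i\}$. If $\omega=1$, let $O_i$ be the number of pulls of arm $i$ in all $J+1$ batches, divided by $T$.

Condition on the policy's randomness and on the reward sequences of all other arms. These are independent of arm $i$, and given them $(d_1,\dots,d_J,O_i)$ is a plan. Apply (7.1), take expectations and sum over $i$. We have $\sum_iO_i=1$ and $\mathbb E\sum_i\Delta_iO_i=R$, and the expected total cost is at most $TR^\omega$. Hence
$$1\le\frac{CR}{\gamma}+\frac{3\gamma^\beta\,TR^\omega}{\Psi}. \tag{7.2}$$
If $R\le\gamma$, the last term is at most $3T/(N^b\Psi)\le1/2$. Thus $R\ge\min\{\gamma,\gamma/(2C)\}$. ∎

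### 7.3 The cost of a plan

Apply Lemma 4 with $f=(n\wedge t)/t$ and $\tau=n\wedge\lfloor t\rfloor$. For $x\le\xi(t)$ it gives $s(t)\le2\mathbb E_x[n]/t+s(t)/4$. Therefore
$$\mathbb E_xn\ge\tfrac38\,t\,s(t)\ \text{ for }x\le\xi(t),\qquad\text{and so}\qquad W\ge c\,t^{1-b}s(t). \tag{7.3}$$

**Lemma 6.** In each family, every plan satisfies $W\ge cN^{1/S_J}s(N)$ for all $N\ge1$.

*Proof.* Let $U=N^{1/S_J}$ and $N_m=U^{S_m}$. Then $N_0=1$, $N_J=N$, $N_m=UN_{m-1}^b$ and $N_m/N_{m-1}=U^{b^{m-1}}$.

Suppose first that one of these ratios is less than $2$. If $b\ge1$, then $U<2$, and (7.3) with $t=1$ proves the claim. If $b<1$, then $N^{1-b}=U^{1-b^J}>U/2$, and (7.3) with $t=N$ proves it.

Now suppose that all the ratios are at least $2$. Define
$$e_m=(d_m\wedge N_m)\prod_{j<m}\mathbf 1\{d_j\le N_j\},\qquad g_m=\frac{\mathbb E_0e_m}{N_m}.$$
If some $d_m$ exceeds $N_m$, then $e_m=N_m$ at the first such $m$. Otherwise $n=\sum_me_m$. In both cases $(n\wedge N)/N\le\sum_me_m/N_m$, so $s(N)\le\sum_mg_m$.

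To compute $e_m$, run the plan for $m-1$ stages, and abort just before any stage with $d_j>N_j$. This uses at most $\sum_{j<m}e_j$ rewards. For $x\le\xi(N_{m-1})$, Lemma 4 therefore gives
$$g_m\le\frac{2\,\mathbb E_xd_m}{N_m}+\frac1{4N_{m-1}}\sum_{j<m}N_jg_j\le\frac{2\,\mathbb E_xd_m}{N_m}+\frac14\sum_{j<m}2^{j-m+1}g_j .$$
Average over $x\in[0,\xi(N_{m-1})]$ with density proportional to $x^{qb-1}$. The first term becomes at most $CW_mN_{m-1}^b/N_m=CW_m/U$. Summing over $m$ gives
$$\sum_mg_m\le\frac{CW}{U}+\frac12\sum_mg_m .$$
Hence $s(N)\le2CW/U$. ∎

At $b=1$ the costs of different scales add up. The next two lemmas capture this.

**Lemma 7.** If $b=1$, every plan for the crash family satisfies $W\ge cJ(N^{1/J}-1)s(N)$ for all $N\ge1$.

**Lemma 8.** If $b=1$, every plan for the sign family satisfies $W\ge c\log N\log\log N\cdot s(N)$ for all $N$ above an absolute constant.

### 7.4 Proofs of Theorem 2 and its corollaries

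*Proof of Theorem 2.* In each part we apply Lemma 5. The constant $A\ge3$ is chosen last, large enough that $N^b\Psi\ge6T$.

(a) Take $N=(AT)^{S_J/S_{J+1}}$ and $\Psi$ from Lemma 6. Then $N^b\Psi=cAT$ and $N^{-1/q}\ge T^{-\theta_J}/A$.

(b) Take $N=A(T/\bar J)^{\bar J/(\bar J+1)}$ and $\Psi$ from Lemma 7. Since $N\ge3(T/\lceil\log T\rceil)^{1/2}$, we have $\log N\ge c\bar J$.

If $J=\bar J$, it follows that $\Psi\ge cJN^{1/J}$, so $N\Psi\ge cAT$. If $J>\bar J$, then $\Psi\ge c\log N\ge c\bar J$ and $N\ge AT/(e\bar J)$, so again $N\Psi\ge cAT$. In both cases $N^{-1/q}\ge(\bar J/T)^{\theta_{\bar J}}/A$.

(c) For large $T$, take $N=AT/(\log T\log\log T)$ and $\Psi$ from Lemma 8. Then $N\Psi\ge cAT$. For bounded $T$, the claim follows from (a). ∎

*Proof of Corollary 2.* For $b\ne1$, combine Theorem 2(a) with (5.3). For $b=1$, the first claim follows from part (b) and (5.4) if $q\ne2$, and from part (c) if $q=2$.

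Suppose now that $b=1$ and $\mathcal R=O(\rho)$, and let $u=\log T/(\bar J+1)$. Part (b) and (5.4) give $e^u/u=O(1)$ if $q\ne2$, and $e^u/u=O(\log\log T)$ if $\varepsilon=1$. In the bounded model, part (a) gives $e^{\log T/(J+1)}=O(\log T\log\log T)$. Solving for $J$ proves the three remaining claims. ∎

*Proof of Corollary 3.* Use the Gaussian family with $\beta=\omega=1$, and put $T=(J+1)Z$. The pulls of an arm at ages $0,\dots,J-1$ form the stages of a plan. Let $O_i$ be its total number of pulls divided by $T$, and let $R$ be the expected average gap per pull.

Over $r$ rounds, $\sum_iO_i=rZ/T$ and $\mathbb E\sum_i\Delta_iO_i=rZR/T$, and the expected cost is at most $rZR$. Summing (7.1) over the arms and dividing by $rZ/T$ gives (7.2). As in Theorem 2(a), $R\ge cT^{-J/(2J+2)}$. Finally, the best available arm has expected gap at most $1/(a+1)$. ∎

## 8 Conclusion

The trade-off between regret and batches for infinitely many arms is governed by the ratio $b$. For $b\ne1$, the sequential rate takes $\log\log T/|\log b|\pm O(1)$ batches. For $b=1$ it takes $(\log T)^{1-o(1)}$.

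Two questions remain open. When $b=1$ and $q=2$, our bounds match up to constants for fixed $M$ and for $M=\Omega(\log T)$, but not in between. Our algorithm also needs to know the model parameters, and we have not determined the price of adapting to them with few batches.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

**Bernoulli model.** Take $n_m=1/\gamma_m$, and let $\hat\mu_m$ be the average of all rewards so far. The running frequency of zeros is a nonnegative reverse martingale with mean $\Delta$. By Doob's maximal inequality, it ever exceeds $2\Delta$ with probability at most $1/2$. This gives (2.3).

If $\Delta>2x$, the Chernoff bound gives $\mathbb P(\hat\Delta_m\le x)\le e^{-n_m\Delta/8}\le e^{-\Delta/(8x)}$, which implies (2.2). For $\Delta\le2x$, (2.2) is trivial in every model.

**Heavy-tailed model.** This includes the bounded model, with $\varepsilon=1$. Let $B\ge1$ be a large constant, $r_m=\lceil B\gamma_m^{-q}\rceil$ and $k_m=\lceil(\beta+3)\lambda_m\rceil$. Let $\hat\mu_m$ be the median of the means of $2k_m-1$ fresh blocks of size $r_m$.

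Let $X$ be a centered reward, and let $\pi_m(t)$ be the probability that one block mean has error greater than $t$. The von Bahr–Esseen inequality [3] states that $\mathbb E|X_1+\dots+X_r|^{1+\varepsilon}\le2r\,\mathbb E|X|^{1+\varepsilon}$ for independent copies of $X$. Hence
$$\pi_m(t)\le2vB^{-\varepsilon}(\gamma_m/t)^{1+\varepsilon}.$$
Require $8vB^{-\varepsilon}\le1/e$. The median has error greater than $t$ only if $k_m$ blocks do. So for $t\ge\gamma_m$,
$$\mathbb P(|\hat\Delta_m-\Delta|>t)\le(4\pi_m(t))^{k_m}\le e^{-k_m}(\gamma_m/t)^{\beta+3}. \tag{A.1}$$
When $\Delta>2x$, taking $t=\Delta/2$ gives (2.2). If $\varepsilon=1$, then $\sum_me^{-k_m}\le\sum_mp_m/e<1/2$, which gives (2.3).

For $\varepsilon<1$ we use a classical truncation argument; see [4]. Truncate $X$ at $t_m=B\gamma_m^{-1/\varepsilon}\le r_m\gamma_m$. This shifts its mean by at most $vt_m^{-\varepsilon}\le\gamma_m/2$. By a union bound and Chebyshev's inequality,
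$$\pi_m(\gamma_m)\le r_m\mathbb P(|X|>t_m)+\frac{4r_m\mathbb E[X^2;|X|\le t_m]}{t_m^2}\le8B^{-\varepsilon}\,\mathbb E\Big[t_m^{1+\varepsilon}\min\Big\{1,\frac{X^2}{t_m^2}\Big\}\Big].$$
The last step uses $r_m\le2B^{-\varepsilon}t_m^{1+\varepsilon}$.

The $t_m$ at least double at each step. Sum the expression inside the expectation separately over $t_m\le|X|$ and $t_m>|X|$. Since $\varepsilon<1$, both sums are dominated by geometric series, and their total is at most $C|X|^{1+\varepsilon}$. Thus $\sum_m4\pi_m(\gamma_m)\le CvB^{-\varepsilon}\le1/2$ for large $B$. Together with (A.1), this gives (2.3). ∎

### A.2 Proof of Lemma 2

Unrolling (3.1) gives
$$z_J^{-q}=\prod_{m=1}^J(w_m\Phi)^{b^{J-m}}=(e^{-H}\Phi)^{S_J}=\gamma^{-q}.$$
So $\bar z_J=\gamma$, and hence $\gamma_L=\gamma$. The $p_k$ are distinct terms of $(w_m)$, so they sum to at most $1$.

Fix $k$ and write $m=m_k$. We have $\gamma_k\ge z_m/2$. Also $\bar z_{m-1}\ge\gamma_{k-1}>\gamma$, which forces $\gamma_{k-1}\le\bar z_{m-1}\le z_{m-1}$. Therefore
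$$\gamma_{k-1}^{qb}\gamma_k^{-q}\le2^qz_{m-1}^{qb}z_m^{-q}=2^qp_k\Phi .$$

If $b=1$, the weights are uniform and $H=\log J$. Otherwise let $r=\min\{b,1/b\}$. Listed in decreasing order from $j=0$, the $j$-th weight lies in $[(1-r)r^j,r^j]$. Hence $H\le\log\frac1{1-r}+\log\frac1r\sum_{j\ge0}jr^j$. ∎

### A.3 Proof of Lemma 3

The case $m=0$ is trivial. For $1\le j\le L$ and $x\ge\gamma_j$, define
$$Q_j(x)=\sum_{i\le K}\mathbf 1\{\hat\Delta_{i,j}\le x\},\qquad V_j(x)=\sum_{i\le K}\Delta_i\mathbf 1\{\hat\Delta_{i,j}\le x\}.$$
By (5.1), independence and $Kx^\beta\ge1$,
$$\mathbb EV_j(x)^2\le C_0Kx^{\beta+2}+(C_0Kx^{\beta+1})^2\le C(Kx^{\beta+1})^2. \tag{A.2}$$

Let $E_j$ be the event that $K_j<K$ and $Q_j(3\gamma_j)\ge K_j$. If $K_j<K$, then $K_j\ge C_1K\gamma_j^\beta\ge2\mathbb EQ_j(3\gamma_j)$. For $j\le m$, the Chernoff bound and (5.2) give
$$\mathbb P(E_j)\le e^{-K\gamma_j^\beta/6}\le e^{-(\gamma_j/\gamma_m)^\beta/6}. \tag{A.3}$$

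Call an arm *calm* if the event in (2.3) holds for it. Put $x_l=2^l\gamma_m$ for $0\le l\le l_\star$, where $x_{l_\star}=1$. The number $G_l$ of calm arms with gap at most $x_l$ is binomial, with mean at least $c_12^{l\beta}K\gamma_m^\beta/2$. By (5.2), this mean exceeds $2K_m$ once $l$ exceeds a constant.

Let $\hat l$ be the least $l$ with $G_l>K_m$, or $l_\star+1$ if there is none. The Chernoff bound for $G_{l-1}$ gives
$$\mathbb P(\hat l\ge l)\le Ce^{-c2^{l\beta}}\qquad(0\le l\le l_\star+1), \tag{A.4}$$
where the constant $C$ covers small $l$.

Suppose $\hat l=l\le l_\star$. Since $|A_m|=K_m<G_l$, some calm arm with gap at most $x_l$ was discarded at a stage $j\le m$. Every arm of $A_j$ ranked at least as high at that stage. So every $i\in A_j$ has $\hat\Delta_{i,j}\le2x_l+\gamma_j$. Moreover $K_j<K$ and $D_m\le D_j$. There are two cases.

- If $\gamma_j\ge x_l$, then $E_j$ holds and $D_m\le V_j(3\gamma_j)$.
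- If $\gamma_j<x_l$, then $D_m\le V_j(3x_l)$. At most $l$ indices $j\le m$ are of this kind.

Consequently,
$$D_m\le\sum_{j\le m}V_j(3\gamma_j)\mathbf 1_{E_j}+\sum_{l\le l_\star}\ \sum_{j\le m:\,\gamma_j<x_l}V_j(3x_l)\mathbf 1\{\hat l=l\}+K\,\mathbf 1\{\hat l>l_\star\}.$$
Apply the Cauchy–Schwarz inequality with (A.2)–(A.4). The ratios $\gamma_j/\gamma_m$ are distinct powers of two, and $K=K\gamma_m^{\beta+1}2^{l_\star(\beta+1)}$. So each of the three terms has expectation at most
$$CK\gamma_m^{\beta+1}\sum_{l\ge0}(l+1)\,2^{l(\beta+1)}e^{-c2^{l\beta}}\le CK\gamma_m^{\beta+1}.\qquad∎$$

### A.4 Proof of Lemma 4

Let $P$ and $Q$ be the laws of the stopped reward sequence under $\mathbb P_0$ and $\mathbb P_x$. Set $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The comparison of Hellinger distance with KL divergence, followed by the chain rule, gives
$$\mathsf h^2\le\mathrm{KL}(P\|Q)=\mathbb E_0\tau\cdot\mathrm{KL}(\nu_0\|\nu_x)\le2x^q\,\mathbb E_0\tau .$$
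Since $0\le f\le1$, the triangle inequality in $L^2$ gives $|\sqrt{\mathbb E_0f}-\sqrt{\mathbb E_xf}|\le\mathsf h$. Both claims follow from $(u+u')^2\le2u^2+2u'^2$. ∎

### A.5 Proof of Lemma 7

Under $\mathbb P_0$ every reward equals $1$, so the stage sizes are deterministic. Call them $d_m^0$, with total $n^0$, and put $y_m=1+d_1^0+\dots+d_m^0$.

Under $\mathbb P_x$ with $x\le\xi(y_{m-1})$, the first $y_{m-1}-1$ rewards all equal $1$ with probability at least $15/16$. On that event $d_m=d_m^0$. Since $b=1$, this gives $W_m\ge c\,d_m^0/y_{m-1}$. By the AM–GM inequality,
$$W\ge c\sum_{m=1}^J\Big(\frac{y_m}{y_{m-1}}-1\Big)\ge c\,\phi(n^0),\qquad\text{where }\ \phi(t)=J\big((1+t)^{1/J}-1\big).$$
The function $\phi$ is increasing and concave, with $\phi(0)=0$. Hence $\phi(n^0)\ge\phi(N)(n^0\wedge N)/N=\phi(N)s(N)$. ∎

### A.6 Proof of Lemma 8

Let $t_j=4^j$ and $I_j=(\xi(t_j)/2,\xi(t_j)]$ for $j\ge0$. These intervals are disjoint, and $\int_{I_j}x\,dx=c/t_j$. Since $qb=2$,
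$$W\ge c\sum_{j\ge0}\inf_{x\in I_j}\frac{\mathbb E_xn}{t_j}. \tag{A.5}$$
Let $k=\lfloor\frac13\log_4N\rfloor$, and let $\kappa=4^l$ be the power of four in $(\frac14\log k,\log k]$. It suffices to show that $W\ge ck\kappa\,s(N)$ for large $k$.

If $s(t_k)\ge\kappa s(N)$, this follows from (7.3) applied to the terms $j\le k$ of (A.5). So assume that $s(t_k)<\kappa s(N)$.

**Step 1: $s$ is nearly flat at many scales.** By telescoping,
$$\sum_{j=k}^{2k-1}\log\frac{s(t_j)}{s(t_{j+l+1})}\le(l+1)\log\frac{s(t_k)}{s(t_{3k})}\le(l+1)\log\kappa .$$
Put $\eta=k^{-1/2}$. For large $k$, at least $k/2$ of these nonnegative terms are at most $\eta$. Fix such an index $j$, and write $t=t_j$ and $\sigma=s(t)$. Then $s(4\kappa t)\ge(1-\eta)\sigma$.

**Step 2: at such a scale, the plan rarely stops under $\mathbb P_0$.** We have
$$3\kappa t\,\mathbb P_0(n>\kappa t)\ge\mathbb E_0[n\wedge4\kappa t]-\mathbb E_0[n\wedge\kappa t]\ge(3-4\eta)\kappa t\sigma .$$
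So $\mathbb P_0(n>\kappa t)\ge(1-2\eta)\sigma$, while $\mathbb P_0(n>t)\le\sigma$. The event $F=\{t<n\le\kappa t\}$ therefore has $\mathbb P_0(F)\le2\eta\sigma$.

**Step 3: it also rarely stops under $\mathbb P_x$.** Let $x\in I_j$, so that $x^2t\le1/256$. Set $x'=2x/(1+x^2)\le2x$. For large $k$, Lemma 4 with $f=\mathbf 1\{n>t\}$ and $\tau=n\wedge t$ gives
$$\mathbb P_x(n>t)\ge\tfrac12\big(1-2\eta-\tfrac1{64}\big)\sigma\ge\frac\sigma3,\qquad \mathbb P_{x'}(n>t)\le3\sigma .$$
On the first $\kappa t$ rewards, the likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ is $\Lambda=\prod_{i\le\kappa t}(1-xY_i)$. For $y=\pm1$ we have $(1-xy)^2=(1+x^2)(1-x'y)$. The Cauchy–Schwarz inequality then gives
$$\mathbb P_x(F)^2\le\mathbb P_0(F)\,\mathbb E_0[\Lambda^2;n>t]=\mathbb P_0(F)\,(1+x^2)^{\kappa t}\,\mathbb P_{x'}(n>t)\le6\eta\,k^{1/256}\sigma^2 .$$
For large $k$ this yields $\mathbb P_x(F)\le\sigma/6$, and so $\mathbb P_x(n>\kappa t)\ge\sigma/6$.

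Thus $\mathbb E_xn/t\ge\kappa\sigma/6\ge\kappa s(N)/6$ for every $x\in I_j$. Summing (A.5) over the $k/2$ indices from Step 1 completes the proof. ∎
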